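# Policy Evaluation for Switchback Experiments with Few Days: Trading Days against Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much smoothness over time is needed to make up for a shortage of days in a switchback experiment. We study a Gaussian linear varying coefficient decision process with $n$ days, $m$ intervals per day, a $d$-dimensional state and $s$-Hölder coefficients, keeping $n$ fixed while $m$ grows. For $2\le n\le d+1$, the minimax error for the direct, indirect and average treatment effects is of order $m^{-1/2}+m^{-ns}$, up to a logarithmic factor in the second term. The number of days therefore multiplies the smoothness. We construct an estimator with this error, and a Wald test that is valid for fixed $n$ whenever $ns>1/2$. For $n\ge d+2$, the rate $m^{-1/2}$ is attainable up to logarithms without any smoothness.

## 1. Introduction

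Technology companies often compare two policies by a switchback experiment. Each day is cut into $m$ intervals, the policies take turns, and their order is reversed from one day to the next. Luo et al. (2024) analysed such data with the linear temporal varying coefficient decision process (L-TVCDP). They split the average treatment effect (ATE) into a direct effect (DE) and an indirect effect (IE), which passes through a $d$-dimensional market state. Their estimator runs least squares across the $n$ days at every interval and then smooths the results over time. The smoothing compensates for the small number of days, which seldom exceeds twenty.

Three difficulties arise when we ask how far this compensation can go. Firstly, the existing guarantees let $n\to\infty$. Secondly, the regression at one interval has $d+2$ coefficients, so it is undefined when $n\le d+1$. This can easily happen. The spatial experiment of Luo et al. has 14 days and 17 regions, and allowing all regional states to interact would give $d\ge17$. Thirdly, neighbouring intervals are imperfect substitutes for days, because they are dependent and have different coefficients.

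We determine the rate of exchange between days and smoothness. For $s$-Hölder coefficients, the minimax root mean squared error of each per-interval effect is as follows.

| Regime | Minimax error |
|---|---|
| $n\ge2$ and $ns>1/2$ | $m^{-1/2}$ |
| $2\le n\le d+1$ and $ns\le1/2$ | $m^{-ns}$, up to a factor $(\log m)^{ns}$ |
| $n\ge d+2$ and any $s\ge0$ | $m^{-1/2}$, up to a power of $\log m$ |

The paper makes four contributions. Firstly, we construct an estimator whose bias is the $n$th power of the local drift of the coefficients. Secondly, we give a test that is valid with $n$ fixed. For Lipschitz coefficients, two days suffice in any fixed dimension. Thirdly, we show that the power $n$ cannot be improved when $n\le d+1$. Fourthly, we show that this obstruction disappears at $n=d+2$.

### 1.1. Related works

The closest works are Luo et al. (2024) and Wen et al. (2025), who compare switchback designs in the same linear model. Both let the number of days diverge. Bojinov et al. (2023), Hu and Wager (2022) and Guo and Liang (2026) use one long trajectory, but rely on randomizing the treatment many times. The alternation design studied here has no such randomization. Tu et al. (2022) compare the number of trajectories with the dimension for time-invariant systems.

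Our estimator draws on several earlier ideas. Mies (2023) estimates integrated functionals of a locally stationary series by linearizing around a lagged pilot estimator. Higher-order corrections of a pilot are developed by Robins et al. (2008) and Bonhomme et al. (2024). Wang et al. (2008) use differences to estimate a variance function, and show that an $s$-Hölder mean contributes an unavoidable error $m^{-2s}$. Our case $n=2$ is an analogue of their result. The principle that the number of replicates limits the number of estimable moments appears in Tian et al. (2017).

Finally, if intervals are viewed as units and days as periods, the model resembles a correlated random coefficient panel. Chamberlain (1992) treats such panels with more periods than coefficients, and Graham and Powell (2012) with equally many. Botosaru and Powell (2026) allow fewer periods when the moments of the coefficients do not depend on the regressors. The null space of the regressor matrix, which drives our lower bound, is a familiar source of nonidentification in that literature. To our knowledge, the exponent $ns$ has not appeared before.

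### 1.2. Paper outline

Section 2 introduces the model and the estimation and testing procedures. Section 3 states their properties and the lower bound. Section 4 discusses limitations. Proofs are given in the appendices.

## 2. Policy evaluation with a fixed number of days

### 2.1. The L-TVCDP model

Let $S_{i,t}\in\mathbb R^d$, $A_{i,t}\in\{0,1\}$ and $Y_{i,t}\in\mathbb R$ be the state, policy and outcome in interval $t\le m$ of day $i\le n$. The model is
$$
\begin{aligned}
Y_{i,t}&=\beta_{0,t}+S_{i,t}^\top\beta_t+A_{i,t}\gamma_t+\eta_{i,t}+e_{i,t},\\
S_{i,t+1}&=\phi_{0,t}+\Phi_tS_{i,t}+A_{i,t}\Gamma_t+\varepsilon_{i,t},
\end{aligned}\tag{1}
$$
with $S_{i,1}=\phi_{0,0}+\varepsilon_{i,0}$. Here $\eta_{i,t}$ is a day-specific random effect. By Proposition 1 of Luo et al. (2024), the effects, which we divide by $m$, are
$$
\mathrm{DE}=\frac1m\sum_{t=1}^m\gamma_t,\qquad
\mathrm{IE}=\frac1m\sum_{t=2}^m\beta_t^\top\sum_{u<t}\Phi_{t-1}\cdots\Phi_{u+1}\Gamma_u,\qquad
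\mathrm{ATE}=\mathrm{DE}+\mathrm{IE}.
$$
We write $\psi$ for any one of them.

The policy alternates every $p$ intervals, where $p\ge1$ is fixed. Put $a_t=(-1)^{\lfloor(t-1)/p\rfloor}$. On $n_+\ge1$ days we have $A_{i,t}=(1+a_t)/2$, and on the other $n_-\ge1$ days we have $A_{i,t}=(1-a_t)/2$.

Fix known constants $0<q<1$ and $B\ge2$. Matrix norms are operator norms unless stated otherwise.

**Assumption 1.** The noises $\varepsilon_{i,t}\sim N(0,\Omega_t)$ and $e_{i,t}\sim N(0,\sigma_t^2)$ are mutually independent. The array $\eta$ is independent of them and has mean zero. Moreover, $\mathbb E\eta_{i,t}^2\le B^2$ and $\mathbb E(\eta_{i,t}-\eta_{i,u})^2\le B^2(t-u)^2/m^2$.

**Assumption 2.** We have $\|\Phi_t\|\le q$ and $\|\beta_t\|,|\gamma_t|,\|\Gamma_t\|,\sigma_t^2\le B$. The eigenvalues of $\Omega_t$ lie in $[1/B,B]$.

**Assumption 3.** Each sequence $f\in\{\beta,\gamma,\Phi,\Gamma,\Omega\}$ satisfies $\|f_t-f_u\|\le B(|t-u|/m)^s$.

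For $0<s\le1$, let $\mathcal P_s$ be the class of models satisfying these assumptions. The class $\mathcal P_0$ omits Assumption 3.

The increment bound on $\eta$ holds for random effects with a twice continuously differentiable covariance function, as in Luo et al. Compared with that paper, we add Gaussian noise, smoothness of $\Omega_t$ and a norm bound on $\Phi_t$. On the other hand, we ask much less smoothness of the coefficients, and leave the intercepts unrestricted.

### 2.2. Contrasts between days

Let $h_0\in\mathbb R^n$ equal $1/n_+$ on the first group of days and $-1/n_-$ on the second, and put $\kappa=\|h_0\|$. Choose orthogonal vectors $h_1,\dots,h_{n-2}$ of length $\kappa$ that sum to zero within each group. Define
$$
X_t^j=\sum_ih_{j,i}S_{i,t},\qquad R_t^j=\sum_ih_{j,i}Y_{i,t},\qquad 0\le j\le n-2,
$$
and define $\varepsilon^j,e^j,\eta^j$ in the same way. The intercepts cancel, leaving
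$$
X^j_{t+1}=\Phi_tX^j_t+\mathbb I(j=0)a_t\Gamma_t+\varepsilon^j_t,\qquad
R^j_t=\beta_t^\top X^j_t+\mathbb I(j=0)a_t\gamma_t+\eta^j_t+e^j_t.\tag{2}
$$
The Gaussian noises of these $n-1$ series are independent and have the same law.

Write $\delta_t=\mathbb EX_t^0$, $\rho_t=\mathbb ER_t^0$ and $\Sigma_t=\mathrm{Cov}(X_t^j)$. For $\lambda\in\{0,1\}$, set
$$
V^\lambda_t=\beta_t+\lambda\Phi_t^\top V^\lambda_{t+1},\qquad V^\lambda_{m+1}=0,\qquad F_t^\lambda=\delta_t^\top V_t^\lambda .
$$

**Proposition 1.** We have $\psi=m^{-1}\sum_{t=1}^m\psi_t$, where
$$
\psi_t=a_t(\rho_t-F_t^0)\ \text{ for DE},\qquad
\psi_t=a_tF_t^0+(a_{t-1}-a_t)F_t^1\ \text{ for IE},\tag{3}
$$
and $\psi_t$ is the sum of these two expressions for ATE.

Since $R_t^0$ is unbiased for $\rho_t$, it remains to estimate $F_t^\lambda$. We omit $\lambda$ when an argument covers both values.

### 2.3. Estimation and testing procedures

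For $s>0$, set
$$
L=\Big\lceil\frac{3\log m}{\log(1/q)}\Big\rceil,\quad \ell=4pL,\quad N=\lceil m^{1/3}\rceil,\quad J=\lceil7/s\rceil,\quad K=3(J+3)\ell,
$$
and let $\mathcal T=\{t:N+4\ell\le t\le m-K\}$.

> **Algorithm 1.** Inference for $\psi$ with fixed $n$.
> 1. Compute the moment estimators (4) from each series.
> 2. For each $t\in\mathcal T$, compute a pilot from earlier intervals.
> 3. Compute the corrected estimators (6) and their average $\widehat\psi$.
> 4. Compute the standard error (7). Reject $H_0:\psi\le0$ if $\widehat\psi/\widehat{se}$ exceeds the upper normal quantile $z_\alpha$.

Step 1 estimates $H_u=(\Sigma_u,\ \Sigma_u\Phi_u^\top,\ \Sigma_u\beta_u)$. Let $Z_u^j$ stack $X_u^j$, $X_{u+1}^j$ and $R_u^j$, and put
$$
\widehat H_u^j=(X_u^j-X_{u+\ell}^j)(Z_u^j-Z_{u+2\ell}^j)^\top.\tag{4}
$$

Step 2 averages $\widehat H_u^0$ over $t-3\ell-N\le u<t-3\ell$. The pilot $(\widetilde\Sigma,\widetilde\Phi)$ minimizes the distance from $(\widetilde\Sigma,\widetilde\Sigma\widetilde\Phi^\top)$ to the first two blocks of this average. The minimum is over $\|\widetilde\Phi\|\le q$ and symmetric $\widetilde\Sigma$ with eigenvalues in $[\kappa^2/B,\kappa^2B/(1-q^2)]$.

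Step 3 expands $F_t$ around the pilot. For $u=t,\dots,t+L-1$, let $M_t$ be the block bidiagonal matrix with diagonal blocks $\Sigma_u$ and superdiagonal blocks $-\lambda\Sigma_u\Phi_u^\top$. Let $y_t$ stack the vectors $\Sigma_u\beta_u$, and let $x_t=(\delta_t^\top,0,\dots,0)$. Back substitution gives $F_t=x_tM_t^{-1}y_t+O(q^L)$.

Let $\widetilde M$ be $M_t$ with every $(\Sigma_u,\Phi_u)$ replaced by the pilot, and put $P=\widetilde M^{-1}$. Then
$$
x_tM_t^{-1}y_t=\sum_{r=0}^Jx_t(I-PM_t)^rPy_t+x_t(I-PM_t)^{J+1}M_t^{-1}y_t.\tag{5}
$$
The $r$th summand is a product $g_0g_1\cdots g_{r+1}$, where
$$
g_0=x_t,\qquad g_1=\dots=g_r=I-PM_t,\qquad g_{r+1}=Py_t.
$$

For $\iota\ge1$, let $\widehat g_\iota^{\,j}(u)$ be $g_\iota$ with $H_t,\dots,H_{t+L-1}$ replaced by $\widehat H^j_u,\dots,\widehat H^j_{u+L-1}$, keeping the same $P$. Let $\widehat g_0^{\,0}(u)$ be $g_0$ with $\delta_t$ replaced by $X_u^0$. Each factor is also given its own later time $t_\iota=t+3(\iota+1)\ell$.

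For $\mathcal A\subset\{0,\dots,r+1\}$ with $|\mathcal A|\le n-1$, assign distinct series $j(\iota)$ to its elements in increasing order. Use series $0,1,2,\dots$ if $0\in\mathcal A$ or $|\mathcal A|=n-1$, and series $1,2,\dots$ otherwise. Define
$$
\widehat F_t=\sum_{r=0}^J\ \sum_{|\mathcal A|\le n-1}\xi_0\xi_1\cdots\xi_{r+1},\qquad
\xi_\iota=\begin{cases}\widehat g_\iota^{\,j(\iota)}(t)-\widehat g_\iota^{\,0}(t_\iota),&\iota\in\mathcal A,\\ \widehat g_\iota^{\,0}(t_\iota),&\iota\notin\mathcal A.\end{cases}\tag{6}
$$
Substituting $R_t^0$ and $\widehat F_t^\lambda$ in (3) gives $\widehat\psi_t$. We set $\widehat\psi=m^{-1}\sum_{t\in\mathcal T}\widehat\psi_t$.

To interpret (6), note that the term $\mathcal A=\emptyset$ borrows every factor from a different later time. This makes the factors nearly independent, but each has drifted slightly. The other terms correct for the drift. There are $n-1$ independent series at time $t$, so up to $n-1$ factors can be corrected at once. What remains contains at least $n$ drifts.

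Step 4 cuts $\mathcal T$ into an even number of consecutive blocks of length $w=2p\lceil(\log m)^4\rceil$, discarding fewer than $2w$ points. With $W_b$ the sum of $\widehat\psi_t$ over block $b$, put
$$
\widehat v=\sum_b(W_{2b-1}-W_{2b})^2,\qquad \widehat{se}=m^{-1}(\widehat v+m/\log m)^{1/2}.\tag{7}
$$
The term $m/\log m$ guards against a degenerate variance.

### 2.4. Estimation procedure when $n\ge d+2$

Let $\mathbf X_t$ be the $d\times d$ matrix with rows $(X_t^j)^\top$, $1\le j\le d$, and let $\mathbf R_t=(R_t^1,\dots,R_t^d)^\top$. The inverse of $\mathbf X_t$ has heavy tails. We multiply it by a weight that vanishes on singular matrices and has mean almost one.

Choose, measurably in $X_t^1,\dots,X_t^{j-1}$, a unit vector $u_j$ orthogonal to them. With $\omega=(2B\kappa^{-2}\log m)^{1/2}$ and $0^0=1$, put
$$
U_t=\prod_{j=1}^d\{1-\cos(\omega u_j^\top X_t^j)\},\qquad
\widetilde F_t=U_t\,(X_t^0)^\top\mathbf X_t^{-1}\sum_{l=0}^{L-1}\lambda^l(\mathbf R_{t+l}-\mathbf R_{t+l+\ell}).
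$$
Define $\widetilde\psi$ like $\widehat\psi$, using $\widetilde F_t$ and summing over $t\le m-2\ell$.

## 3. Theoretical Analysis

Throughout, $m$ is sufficiently large, and the positive constants $c,C$ depend only on $n,d,p,q,B,s$. Every result holds for each of DE, IE and ATE.

Firstly, we bound the error of Algorithm 1.

**Theorem 1.** For $n\ge2$, $d\ge1$ and $0<s\le1$,
$$
\sup_{\mathcal P_s}\mathbb E(\widehat\psi-\psi)^2\le C\Big\{\frac1m+\Big(\frac{\log m}{m}\Big)^{2ns}\Big\}.
$$

Secondly, we justify the test.

**Theorem 2.** Suppose in addition that $ns>1/2$, and let $0<\alpha<1/2$. Then
$$
\limsup_{m\to\infty}\ \sup_{\mathcal P_s}\mathbb P\{(\widehat\psi-\psi)/\widehat{se}>z_\alpha\}\le\alpha .
$$
Along any sequence of models in $\mathcal P_s$ with $\liminf m\mathrm{Var}(\widehat\psi)>0$, we have $(\widehat\psi-\psi)/\widehat{se}\to N(0,1)$ in distribution. The power tends to one whenever $\sqrt m\,\psi\to\infty$.

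Thirdly, we show that no procedure has a better exponent. Let $\mathcal R_m$ be the minimax mean squared error over $\mathcal P_s$, taken over all estimators based on the full data.

**Theorem 3.** Let $0\le s\le1$.

(i) For every $n\ge2$, $\mathcal R_m\ge c/m$.

(ii) If $2\le n\le d+1$, then $\mathcal R_m\ge c\,m^{-2ns}$.

(iii) If $2\le n\le d+1$ and $ns<1/2$, then for every test of $\psi\le0$ against $\psi\ge c\,m^{-ns}$, the worst-case type I and type II errors sum to at least $1-o(1)$.

The proof of (ii) and (iii) constructs two priors under which the data have exactly the same law, while the effects have opposite means. It uses $\Phi_t=0$ and $\eta=0$, so neither state persistence nor random effects cause the obstruction.

Finally, the restriction $n\le d+1$ is sharp.

**Theorem 4.** If $n\ge d+2$, then $\sup_{\mathcal P_0}\mathbb E(\widetilde\psi-\psi)^2\le C(\log m)^{d+3}/m$.

Since $\psi$ is bounded, Theorems 1, 3 and 4 determine the minimax exponent in every case.

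**Corollary 1.** For $0\le s\le1$,
$$
\lim_{m\to\infty}\frac{-\log\mathcal R_m}{2\log m}=\begin{cases}\min(ns,1/2),&2\le n\le d+1,\\ 1/2,&n\ge d+2.\end{cases}
$$
Moreover, $\mathcal R_m\asymp1/m$ whenever $n\ge2$ and $ns>1/2$.

Thus the smoothness threshold for the parametric exponent is $1/4$ with two days and $1/6$ with three, provided $d\ge2$. It continues as $1/(2n)$ until $n=d+1$, and then drops to zero.

## 4. Discussion

In a short switchback experiment, an additional day raises the order of the bias by one, until there are enough days to fit each interval separately.

Several questions remain. Firstly, for $n\le d+1$ and $0<ns\le1/2$, our bounds on the root mean squared error differ by $(\log m)^{ns}$. We have not closed this gap or optimized the logarithms in Theorem 4. Secondly, the tuning parameters were chosen for the proofs, and the constants depend on $n$ and $d$. We make no claim about performance at moderate $m$. Thirdly, normality makes the contrasts independent, and the lower bound uses unrestricted intercepts. Changing either feature, or randomizing the switching times, may change the exponent.

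## Appendix A. Notation and Lemmas

Put $\Delta=(\ell/m)^s$, so that $q^L\le m^{-3}\le\Delta^2$. Bounds in $L^k$ hold for each fixed $k$, with constants that may depend on $k$. Let $\mathcal F_t$ be generated by all $\varepsilon_{i,v}$ and $e_{i,v}$ with $v\le t$.

**Lemma 1.** The quantities $\delta_t,\rho_t,H_t,V_t$ are bounded, and the eigenvalues of $\Sigma_t$ lie in $[\kappa^2/B,\kappa^2B/(1-q^2)]$. For $L\le u<v\le m$,
$$
\|H_u-H_v\|\le C\{(v-u)/m\}^s.
$$
The same bound holds for $\delta$ and $\rho$ if $2p$ divides $v-u$, and for $V$ if $v\le m-L$.

*Proof.* The first claims follow from $\|\Phi_t\|\le q$, the recursion for $V_t$, and
$$
\Sigma_{t+1}=\Phi_t\Sigma_t\Phi_t^\top+\kappa^2\Omega_t,\qquad
\delta_{t+1}=\Phi_t\delta_t+a_t\Gamma_t,\qquad
\rho_t=a_t\gamma_t+\beta_t^\top\delta_t.\tag{8}
$$
With $h=v-u$, the first recursion gives
$$
\|\Sigma_{t+1+h}-\Sigma_{t+1}\|\le q\|\Sigma_{t+h}-\Sigma_t\|+C(h/m)^s.
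$$
Iterating from $t=1$ bounds $\|\Sigma_v-\Sigma_u\|$ by $Cq^u+C(h/m)^s$, and $q^u\le m^{-3}$. The same argument applies to $\delta$ when $a_{t+h}=a_t$, and to $V$ by iterating backwards. The bounds for $H$ and $\rho$ follow. ∎

For $u\ge L$, define the truncated series
$$
\check X_u^j=\mathbb EX_u^j+\sum_{v=u-L}^{u-1}\Phi_{u-1}\cdots\Phi_{v+1}\varepsilon_v^j.
$$
Then $\|X_u^j-\check X_u^j\|_{L^k}\le Cm^{-3}$. Define $\check R_u^j$ by (2), using $\check X_u^j$ and deleting $\eta_u^j$. Let $\check Z$ and $\check H$ be computed from the truncated series. Write $\zeta_t$ for the distance between the pilot pair $(\widetilde\Sigma,\widetilde\Sigma\widetilde\Phi^\top)$ and $(\Sigma_t,\Sigma_t\Phi_t^\top)$.

**Lemma 2.** (a) We have $\mathbb E\check H_u^j=H_u+O(m^{-3})$ for $j\ge1$, and $\mathbb E\check H_u^0=H_u+O(\Delta^2)$.

(b) For $t\in\mathcal T$, the pilot is $\mathcal F_{t-\ell}$-measurable, and $\|\zeta_t\|_{L^k}\le Cm^{-s/7}$.

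*Proof.* The vectors $\check Z_u^j$, $\check X_{u+\ell}^j$ and $\check Z_{u+2\ell}^j$ are independent. Hence
$$
\mathbb E\check H_u^j=\mathrm{Cov}(\check X_u^j,\check Z_u^j)+\mathbb I(j=0)(\delta_u-\delta_{u+\ell})(\mathbb EZ_u^0-\mathbb EZ^0_{u+2\ell})^\top,
$$
and (a) follows from Lemma 1.

The pilot uses only states up to time $t-\ell$. The true pair is feasible in Step 2, so $\zeta_t$ is at most twice the error in the first two blocks of the average. Truncation changes these blocks by $O(m^{-3})$ in $L^k$. By (a) and Lemma 1, the truncated average has bias $O\{(N/m)^s\}$.

Terms of this average that are at least $3\ell$ apart are independent. Applying the Marcinkiewicz–Zygmund inequality to each residue class modulo $3\ell$ bounds its fluctuation by $C(\ell/N)^{1/2}$ in $L^k$. Both errors are $O(m^{-s/7})$. ∎

## Appendix B. Proof of Proposition 1

By (8), $\gamma_t=a_t(\rho_t-F_t^0)$, which gives the formula for DE. Exchanging the two sums in IE gives $m\,\mathrm{IE}=\sum_t(V^1_{t+1})^\top\Gamma_t$. Since $\Gamma_t=a_t(\delta_{t+1}-\Phi_t\delta_t)$ and $\Phi_t^\top V^1_{t+1}=V_t^1-\beta_t$,
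$$
(V^1_{t+1})^\top\Gamma_t=a_t(F^1_{t+1}-F_t^1+F_t^0).
$$
Sum by parts, using $F_1^1=F^1_{m+1}=0$. ∎

## Appendix C. Proof of Theorem 1

Let $\check F_t$ be (6) computed from the truncated series, with the original pilot. Let $F_t^\circ$ be the same statistic with the pilot replaced by $(\Sigma_t,\Phi_t)$, and denote the corresponding matrices by $M^\circ$ and $P^\circ$. Let $\psi_t^\circ$ be (3) computed from $\check R_t^0$ and $F_t^\circ$.

**Step 1: replacement errors.** For a block matrix $Q$, use the submultiplicative norm $\|Q\|_*=\max_u\sum_v\|Q_{uv}\|$. The blocks of $P$ vanish below the diagonal, and for $v\ge u$,
$$
P_{uv}=(\lambda\widetilde\Phi^\top)^{v-u}\widetilde\Sigma^{-1},\qquad \|P_{uv}\|\le Cq^{v-u}.\tag{9}
$$
Consequently, with $\eta$ deleted, each factor $Q$ in (6) satisfies $\max_u\sum_v\|Q_{uv}\|_{L^k}\le C$. There are boundedly many products, each with boundedly many factors. Replacing one factor at a time and applying Hölder's inequality gives
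$$
\|F_t^\circ\|_{L^k}\le C,\qquad
\|\check F_t-F_t^\circ\|_{L^2}\le Cm^{-s/7},\qquad
\|\widehat F_t-\check F_t\|_{L^2}\le C\ell/m.\tag{10}
$$
The second bound uses $P-P^\circ=P(M^\circ-\widetilde M)P^\circ$ and Lemma 2(b). For the third, the random effects enter only the last factor, through $\eta_u^j-\eta^j_{u+2\ell}$. This difference has $L^2$ norm $O(\ell/m)$ and is independent of the function of the states that multiplies it.

**Step 2: bias.** Condition on $\mathcal F_{t-\ell}$. This fixes $P$ and does not affect the law of the truncated data in (6). Fix $r$, write $\check g$ for the truncated version of $\widehat g$, and let $g'_\iota$ be the conditional mean of $\check g_\iota^{\,0}(t_\iota)$. Lemmas 1 and 2(a) give
$$
\|g_\iota\|_*+\|g'_\iota\|_*\le C,\qquad \|g_\iota-g'_\iota\|_*\le C\Delta .
$$
The conditional mean of $\check g_\iota^{\,j}(t)$ is $g_\iota+O(m^{-3})$ if $j\ge1$ or $\iota=0$. Otherwise it is $g_\iota+O(\Delta^2)$.

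The variable $\check g_\iota^{\,j}(u)$ involves only noises of series $j$ with time index in $[u-L,u+2\ell+L]$. These ranges are disjoint for $u=t,t_0,t_1,\dots$. The variables used at $u=t$ come from distinct series. Hence $\xi_0,\dots,\xi_{r+1}$ are conditionally independent.

Let $\Pi_{\mathcal A}$ be the ordered product with factor $g_\iota-g'_\iota$ for $\iota\in\mathcal A$ and $g'_\iota$ for $\iota\notin\mathcal A$. Then
$$
\mathbb E(\xi_0\cdots\xi_{r+1}\mid\mathcal F_{t-\ell})=\Pi_{\mathcal A}+O(\Delta^n+m^{-3}).
$$
Indeed, the assignment rule produces an $O(\Delta^2)$ error only when $|\mathcal A|=n-1$. In that case the error is multiplied by $n-2$ factors of size $O(\Delta)$.

The sum of $\Pi_{\mathcal A}$ over all subsets equals $g_0\cdots g_{r+1}$. The subsets with $|\mathcal A|\ge n$, which (6) omits, contribute $O(\Delta^n)$.

Finally, $\|I-PM_t\|_*=\|P(\widetilde M-M_t)\|_*\le C(\zeta_t+\Delta)$, and the blocks of $M_t^{-1}y_t$ are bounded. The remainder in (5) thus has $L^2$ norm at most $Cm^{-(J+1)s/7}\le C/m$. The whole argument also applies to $F_t^\circ$, with $\zeta_t=0$. Therefore
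$$
\|\mathbb E(\check F_t\mid\mathcal F_{t-\ell})-F_t\|_{L^2}+|\mathbb EF_t^\circ-F_t|\le C(\Delta^n+m^{-1}).\tag{11}
$$

**Step 3: variance.** We show that
$$
v_m:=\mathrm{Var}\Big(\sum_{t\in\mathcal T}\psi_t^\circ\Big)\le Cm.\tag{12}
$$
Expanding the matrix products gives $\psi_t^\circ=\sum_of_{t,o}Q_{t,o}$, with deterministic coefficients $f_{t,o}$. Each $Q_{t,o}$ is a product of at most $2J+3$ coordinates of the truncated series, at offsets from $t$ that depend only on $o$. By (9) and the bidiagonal form of $M_t$, we have $\sum_o\max_t|f_{t,o}|\le C$.

Resample all the Gaussian noises with time index $v$. A coordinate at time $u$ changes by at most $Cq^{|u-v|}$ in $L^k$. By Hölder's inequality and summation over $t$, the sum $\sum_tf_{t,o}Q_{t,o}$ changes by at most $C\max_t|f_{t,o}|$ in $L^2$. Thus $\sum_t\psi_t^\circ$ changes by at most $C$ in $L^2$.

The Efron–Stein inequality bounds the variance by half the sum of these mean squared changes (Boucheron et al., 2013, Theorem 3.1). This proves (12).

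**Step 4: conclusion.** The difference $D_t=\check F_t-F_t^\circ$ is $\mathcal F_{t+K}$-measurable. Hence the variables $D_t-\mathbb E(D_t\mid\mathcal F_{t-\ell})$ are orthogonal at distance $K+\ell$ or more. By (10) and (11), any sum of the $D_t$ with bounded deterministic weights has $L^2$ norm at most
$$
C\{(mK)^{1/2}m^{-s/7}+m\Delta^n+1\}.
$$
Pairing $t$ with $t+p$ shows that $\|\sum_{t\in\mathcal T}a_t\eta_t^0\|_{L^2}\le C$. The terms $\psi_t$ with $t\notin\mathcal T$ sum to $O(m^{1/3})$. Together with (10) and (11), these bounds give
$$
\Big\|m(\widehat\psi-\psi)-\sum_{t\in\mathcal T}(\psi_t^\circ-\mathbb E\psi_t^\circ)\Big\|_{L^2}\le C(m^{1/2-s/8}+m\Delta^n).\tag{13}
$$
The theorem follows from (12) and (13). ∎

## Appendix D. Proof of Theorem 2

Since $ns>1/2$, the right-hand side of (13) is $O(m^{1/2-c})$. The variables $\psi_t^\circ$ are $2K$-dependent and have bounded fourth moments. Let $W_b^\circ$ and $\widehat v^\circ$ be their block sums and variance estimator.

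Adjacent blocks have covariance $O(K^2)$, and other pairs of blocks are independent. Since $2p$ divides $w$, Lemma 1 and (11) give $|\mathbb E(W^\circ_{2b-1}-W^\circ_{2b})|\le Cw(w/m)^s$. Consequently,
$$
|\mathbb E\widehat v^\circ-v_m|\le C\{mK^2/w+wK+mw(w/m)^{2s}\}=o(m/\log m).
$$
The summands of $\widehat v^\circ$ are 1-dependent, so $\mathrm{Var}(\widehat v^\circ)\le Cmw^3$. By (10) and the pairing of the random effects, $\|W_b-W_b^\circ\|_{L^2}\le Cwm^{-s/7}$. Hence $\mathbb E|\widehat v-\widehat v^\circ|\le Cwm^{1-s/7}$. Uniformly over $\mathcal P_s$, it follows that
$$
\frac{\widehat\psi-\psi}{\widehat{se}}=\frac{\sum_{t\in\mathcal T}(\psi_t^\circ-\mathbb E\psi_t^\circ)}{(v_m+m/\log m)^{1/2}}+o_p(1),\qquad \widehat{se}=O_p(m^{-1/2}).\tag{14}
$$

We use Theorem 2.6 of Chen and Shao (2004). For centred $k$-dependent variables $\chi_t$, $k\ge1$, whose sum has variance $v$, it bounds the Kolmogorov distance of the standardized sum from $N(0,1)$ by $Ck^2v^{-3/2}\sum_t\mathbb E|\chi_t|^3$.

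If $v_m\ge m/(\log m)^2$, this bound tends to zero. The statistic in (14) is then asymptotically a standard normal variable multiplied by a number at most one. If $v_m<m/(\log m)^2$, the statistic tends to zero in probability. This proves the level bound.

By (13), $m\mathrm{Var}(\widehat\psi)=v_m/m+o(1)$, so (14) gives the normal limit. The power claim follows because $\widehat\psi-\psi$ and $\widehat{se}$ are both $O_p(m^{-1/2})$. ∎

## Appendix E. Proof of Theorem 3

Take $\Phi_t=0$, $\eta=0$ and $\sigma_t^2=1$ throughout. The base model has $\Omega_t=I$, $\Gamma_t=\mathbf e_1$, $\beta_t=0$, $\gamma_t=0$ and zero intercepts, where $\mathbf e_1$ is the first coordinate vector.

For (i), compare it with the model having $\gamma_t=m^{-1/2}$ and $\beta_t=m^{-1/2}\mathbf e_1$. The Kullback–Leibler divergence is at most $Cn$, and each effect changes by at least $m^{-1/2}/2$. Le Cam's two-point bound gives (i).

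For (ii) and (iii), we perturb only the first $n-1$ state coordinates. The others remain independent noise with a fixed law, so we may assume $d=n-1$.

**Step 1: reduction to one interval.** The data in different intervals are independent. Those in interval $t\ge2$ depend only on $(\phi_{0,t-1},\Gamma_{t-1},\Omega_{t-1},\beta_{0,t},\beta_t,\gamma_t)$. We draw these parameters independently at the $\lfloor(m-1)/p\rfloor$ times $t\ge2$ with $a_t=-a_{t-1}$, and keep the base values elsewhere. Fix one such time and drop the time subscripts.

The data are equivalent to the $n-1$ contrasts together with the average of $(S_{i,t},Y_{i,t})$ over days. This average is independent of the contrasts. It has covariance $\Xi/n$, where $\Xi\preceq2I$ near the base model, and the intercepts can give its mean any value.

Given the other parameters, draw that mean from $N\{0,(2I-\Xi)/n\}$. The average is then $N(0,2I/n)$, independently of the other parameters and of the contrasts. It can therefore be ignored.

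Put $D=a_{t-1}X^0$. Let $G$ be the $(n-1)\times n$ matrix with first row $(1,D^\top)$ and remaining rows $(0,(X^j)^\top)$. Put $R=(a_{t-1}R^0,R^1,\dots,R^{n-2})^\top$ and $b=(-\gamma,\beta^\top)^\top$. Then
$$
D\sim N(\Gamma,\kappa^2\Omega),\qquad X^j\sim N(0,\kappa^2\Omega),\qquad R\mid G\sim N(Gb,\kappa^2I).
$$
The density of the random entries of $G$ has the form $p_\vartheta(G)=e^{\vartheta^\top T}/\mathcal Z(\vartheta)$. Here $T$ lists the distinct nonconstant entries of $G^\top G$. The natural parameter $\vartheta$ is a smooth reparametrization of $(\Gamma,\Omega)$ and ranges over an open set.

**Step 2: a polynomial null vector.** Let $v=(v_0,u^\top)^\top$ be the second column of the adjugate of $G^\top G$. Its entries are polynomials $v(T)$ of degree at most $n-1$. Since $G^\top G$ is singular, $G^\top Gv=0$, and hence
$$
Gv=0.\tag{15}
$$
The first row of (15) gives $v_0=-D^\top u$. The Schur complement formula gives
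$$
u=\mathrm{adj}\Big(\sum_{j=1}^{n-2}X^j(X^j)^\top\Big)\mathbf e_1,
$$
with $u=1$ when $n=2$. Thus $u$ is independent of $D$. Its first entry is the Gram determinant of $n-2$ independent Gaussian vectors in $\mathbb R^{n-2}$, and is almost surely positive. In the base model, therefore,
$$
\mathbb E(D^\top u)=\mathbb Eu_1>0.\tag{16}
$$

**Step 3: the priors.** Let $r=r_0m^{-s}$, where $r_0$ is a small constant. Let $\chi(\vartheta)$ and $\varphi(b)$ be smooth probability densities supported in the balls of radius $r$ around the base value of $\vartheta$ and around $b=0$. We obtain them by rescaling fixed bump functions. Let $\pi_0$ be the uniform density on the product of these balls. Define
$$
\bar{\mathcal Z}=\int\mathcal Z\chi,\qquad
\nu(\vartheta)=\frac{\mathcal Z(\vartheta)}{\bar{\mathcal Z}}\,v(-\partial_\vartheta)\chi(\vartheta),\qquad
\bar p(G)=\int p_\vartheta(G)\frac{\mathcal Z(\vartheta)\chi(\vartheta)}{\bar{\mathcal Z}}\,d\vartheta .
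$$
Integration by parts gives
$$
\int p_\vartheta(G)\nu(\vartheta)\,d\vartheta=v(T)\bar p(G).\tag{17}
$$

The function $\nu$ involves at most $n-1$ derivatives of $\chi$, so $|\nu(\vartheta)^\top\nabla\varphi(b)|\le Cr^{-n}\pi_0(\vartheta,b)$. Also $\int\nabla\varphi=0$. For a small constant $c_1>0$, the functions
$$
\pi_\pm(\vartheta,b)=\pi_0(\vartheta,b)\mp c_1r^n\,\nu(\vartheta)^\top\nabla\varphi(b)
$$
are therefore probability densities.

Under either prior, all parameters other than the intercepts lie within $Cr_0m^{-s}$ of their base values. For small $r_0$, every resulting sequence belongs to $\mathcal P_s$.

**Step 4: the laws coincide.** Let $f$ be the $N(0,\kappa^2I)$ density. By (17), the two marginal densities of $(G,R)$ differ by a constant multiple of
$$
\bar p(G)\int f(R-Gb)\,v(T)^\top\nabla\varphi(b)\,db .
$$
By (15), the function $b\mapsto f(R-Gb)$ is constant in the direction $v(T)$. Integration by parts shows that the integral vanishes. The full data thus have the same law under the two priors.

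**Step 5: the effects differ.** For any vector function $k(\vartheta)$, symmetry of $\pi_0$ in $b$ and $\int b\,\nabla\varphi^\top db=-I$ give
$$
\mathbb E_\pm\{k(\vartheta)^\top b\}=\pm c_1r^n\int k^\top\nu\,d\vartheta .
$$
Let $\mu=\int D^\top u\,\bar p(G)\,dG$. Integrating (17) against $(-1,0)$ gives $\int(-1,0)\nu=\mu$. Integrating it against $(0,D^\top)$ and using $\mathbb E_\vartheta D=\Gamma$ gives $\int(0,\Gamma^\top)\nu=\mu$. Hence
$$
\mathbb E_\pm\gamma=\mathbb E_\pm(\beta^\top\Gamma)=\pm c_1r^n\mu .
$$
By (16) and continuity, $\mu\ge c$ for small $r_0$.

Since $\Phi_t=0$, we have $\mathrm{IE}=m^{-1}\sum_t\beta_t^\top\Gamma_{t-1}$. Each effect therefore has prior mean $\pm g$ for some $g\ge c\,m^{-ns}$. By independence across intervals, its prior variance is at most $C/m$.

Any estimator $\bar\psi$ has the same law under both priors, so
$$
\mathbb E_+(\bar\psi-g)^2+\mathbb E_-(\bar\psi+g)^2\ge2g^2.
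$$
The triangle inequality gives $\mathcal R_m^{1/2}\ge g-Cm^{-1/2}$. Together with (i), this proves (ii).

If $ns<1/2$, Chebyshev's inequality shows that $\psi\ge g/2$ under the first prior and $\psi\le-g/2$ under the second, with probabilities tending to one. Every test rejects equally often under the two priors, which proves (iii). ∎

## Appendix F. Proof of Theorem 4

The distance from $X_t^j$ to the span of the preceding rows is at least $|u_j^\top X_t^j|$. Hence $|\det\mathbf X_t|\ge\prod_j|u_j^\top X_t^j|$. Since $0\le1-\cos x\le|x|$,
$$
\|U_t\mathbf X_t^{-1}\|\le\omega^d\|\mathrm{adj}(\mathbf X_t)\|.
$$
The random effects thus change $\widetilde F_t$ by at most $C\omega^dL\ell/m$ in $L^2$. They change $m^{-1}\sum_ta_tR_t^0$ by $O(1/m)$, as in Appendix C. We may therefore set $\eta=0$, and then $\|\widetilde F_t\|_{L^2}\le C\omega^dL$.

Given the preceding rows, $u_j^\top X_t^j$ is centred normal with variance at least $\kappa^2/B$. The corresponding factor of $U_t$ is nonnegative and has conditional mean in $[1-1/m,1]$. Hence $1-d/m\le\mathbb EU_t\le1$. Moreover,
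$$
\mathbb E(\mathbf R_{t+l}\mid\mathbf X_t)=\mathbf X_t(\Phi_{t+l-1}\cdots\Phi_t)^\top\beta_{t+l},
$$
and series $0$ is independent of the others. It follows that
$$
\mathbb E\widetilde F_t=(\mathbb EU_t)\{F_t+O(q^L)\}=F_t+O(1/m).
$$

For two jointly Gaussian vectors, the maximal correlation between square-integrable functions of them equals their largest canonical correlation (Kolmogorov and Rozanov, 1960). The stacked states of the series form a Gaussian Markov chain. By Lemma 1, its canonical correlations at lag $h$ are at most $Cq^h$.

The statistic $\widetilde F_t$ uses only data from $[t,t+2\ell]$. For $u>t+2\ell$, the Markov property gives
$$
|\mathrm{Cov}(\widetilde F_t,\widetilde F_u)|\le C\omega^{2d}L^2q^{u-t-2\ell}.
$$
Using the Cauchy–Schwarz inequality for closer pairs, and $\mathrm{Var}(\sum_ta_tR_t^0)\le Cm$, we obtain
$$
\mathrm{Var}(\widetilde\psi)\le C\omega^{2d}L^2\ell/m\le C(\log m)^{d+3}/m .
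$$
The bias, including that from the $2\ell$ omitted intervals, is $O(\ell/m)$. ∎

## References

Bojinov, I., Simchi-Levi, D. and Zhao, J. (2023) Design and analysis of switchback experiments. *Management Science*, **69**, 3759–3777.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024) A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Botosaru, I. and Powell, J. L. (2026) Moments of random coefficients in short panels. arXiv:2608.31085.

Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities*. Oxford University Press.

Chamberlain, G. (1992) Efficiency bounds for semiparametric regression. *Econometrica*, **60**, 567–596.

Chen, L. H. Y. and Shao, Q.-M. (2004) Normal approximation under local dependence. *Annals of Probability*, **32**, 1985–2028.

Graham, B. S. and Powell, J. L. (2012) Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica*, **80**, 2105–2152.

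Guo, W. and Liang, T. (2026) Experimental design when N equals one. arXiv:2606.28200.

Hu, Y. and Wager, S. (2022) Switchback experiments under geometric mixing. arXiv:2209.00197.

Kolmogorov, A. N. and Rozanov, Yu. A. (1960) On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications*, **5**, 204–208.

Luo, S., Yang, Y., Shi, C., Yao, F., Ye, J. and Zhu, H. (2024) Policy evaluation for temporal and/or spatial dependent experiments. *Journal of the Royal Statistical Society, Series B*, **86**, 623–649. arXiv:2202.10887.

Mies, F. (2023) Functional estimation and change detection for nonstationary time series. *Journal of the American Statistical Association*, **118**, 1011–1022.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008) Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421.

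Tian, K., Kong, W. and Valiant, G. (2017) Learning populations of parameters. *Advances in Neural Information Processing Systems*, **30**.

Tu, S., Frostig, R. and Soltanolkotabi, M. (2022) Learning from many trajectories. arXiv:2203.17193.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008) Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics*, **36**, 646–664.

Wen, Q., Shi, C., Yang, Y., Tang, N. and Zhu, H. (2025) Unraveling the interplay between carryover effects and reward autocorrelations in switchback experiments. *International Conference on Machine Learning*. arXiv:2403.17285.
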